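\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite,url,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\PT}{\mathcal{P}_{\mathrm{T}}}
\newcommand{\PTp}{\mathcal{P}_{\mathrm{T}^\perp}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Optimal Trade-off Between Strong Convexity and Sample Size\\ for Completing Sparsely Sampled Matrices of Bounded Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singular value thresholding completes a matrix $M$ by minimizing $\|X\|_*+\frac1{2\tau}\|X\|_F^2$ in place of the nuclear norm. We determine how many additional random entries this can cost. Let $M$ be a large $n\times n$ matrix of bounded rank, not necessarily incoherent. Suppose that nuclear norm minimization recovers it with probability at least $2/3$ at a sampling rate $p\le n^{-\alpha}$, where $0<\alpha<1$ is fixed. We prove that for every $\theta\ge1$, the strongly convex model with $\tau\ge\theta\|M\|$ recovers $M$ with probability at least $0.9$ once the rate is multiplied by
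$$O\Big(1+\frac{\log n}{\log(\theta\log n)}\Big).$$
Explicit matrices of rank two show that this order is optimal. For this class of matrices, the rule $\tau=4q^{-1}\|\PO M\|_F$ of Zhang, Cai, Cheng and Zhu, where $q$ is the sampling rate, therefore loses only a constant factor in the number of samples. The same is true if $q^{-1}$ is replaced by $q^{-\gamma}$ with any fixed $\gamma>1/2$, and it is false for $\gamma=1/2$.
\end{abstract}

\section{Introduction}

Filling in the missing entries of a low-rank matrix is a basic task in data analysis, and since the work of Cand\`es and Recht \cite{CR} its standard tool has been nuclear norm minimization. Several algorithms add a small quadratic term to the nuclear norm, because this makes the dual problem smooth. Zhang, Cai, Cheng and Zhu \cite{ZCCZ} showed that, under the usual incoherence and sampling assumptions, a quadratic term of explicit size preserves exact recovery.

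It is natural to hope for more: that a quadratic term of moderate size is harmless \emph{whenever} the nuclear norm succeeds. We show that this is false. For sparsely sampled matrices of bounded rank, we find the exact order of the loss as a function of the size of the quadratic term.

\subsection{Convex programming}

Let $M\in\mathbb R^{n_1\times n_2}$ have rank $r$, let $n=\max\{n_1,n_2\}$, and let $\PO$ set to zero the entries outside the observed set $\Omega$. The convex model for matrix completion is
\begin{equation}\label{cvx}
\text{minimize } \|X\|_*\qquad\text{subject to } \PO X=\PO M .
\end{equation}
Its recovery guarantees were developed in \cite{CR,CT,Gross} and many later papers. Recently Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} proved that a sampling rate of order $\mu r\log n/n$ suffices for square matrices of coherence $\mu$. This is optimal for the worst matrix of that coherence. A particular matrix may need far fewer entries.

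\subsection{Strongly convex programming}

The singular value thresholding algorithm \cite{CCS} solves
\begin{equation}\label{sc}
\text{minimize } \|X\|_*+\frac1{2\tau}\|X\|_F^2\qquad\text{subject to } \PO X=\PO M .
\end{equation}
A small $\tau$ is preferred in practice. Under the assumptions of \cite{CT}, Corollary 1 of \cite{ZCCZ} guarantees exact recovery with high probability when
\begin{equation}\label{rule}
\tau\ge 4q^{-1}\|\PO M\|_F ,
\end{equation}
where $q$ is the sampling rate. The right side is about $4q^{-1/2}\|M\|_F$, which exceeds $\|M\|$ by a power of $n$ when $q\le n^{-\alpha}$.

Other work suggests that this is wasteful. Lai and Yin \cite{LY} proved that $\tau\ge10\|M\|$ suffices for measurement operators with properties such as restricted isometry; they do not treat entry sampling. The earlier work closest to our question is that of Bruer, Tropp, Cevher and Becker \cite{BTCB}, who described how additional \emph{Gaussian} measurements allow more smoothing. General criteria for exact regularization are given in \cite{FT}. Fadili, Nghia and Phan \cite{FNP} studied unique solutions of \eqref{cvx} that violate the usual nondegeneracy conditions, and a comparison of \eqref{cvx} with \eqref{sc} has to cover those as well.

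\subsection{Contributions and organization}

We compare the two models on the same matrix. The rank is bounded, and \eqref{cvx} is assumed to succeed at a rate $p\le n^{-\alpha}$, with $0<\alpha<1$ fixed. Write $\tau=\theta\|M\|$ with $\theta\ge1$.

Our first result is an example of rank two and condition number three. It is recovered by \eqref{cvx} at rate $p$, while \eqref{sc} needs a rate of order $p\log n/\log(\theta\log n)$. In particular, the choice $\tau=10\|M\|$ can cost an unbounded factor in samples, and so can any $\tau\le n^{o(1)}\|M\|$. The example is coherent, and the rates involved lie below those covered by \cite{Hariri,Yan}.

Our second result is a matching upper bound for every matrix in the class. It assumes no incoherence, no uniqueness in \eqref{cvx}, and no slack in the dual certificate. Together, the two results show how far \eqref{rule} can be improved in this class if only a constant factor in samples may be lost: the exponent $1$ can be lowered to any number above $1/2$, but not to $1/2$.

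Section 2 fixes the notation and collects the results that we quote. Section 3 proves the two bounds and derives their consequences for the choice of $\tau$. Section 4 lists what remains open.

\section{Preliminaries}

\subsection{Notations}

We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, and $X^*$ for the transpose. The largest absolute value of an entry is $\|X\|_\infty$, and the largest Euclidean norm of a row or column is $\|X\|_{\infty,2}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the size of a set.

Let $M=U\Sigma V^*\neq0$ be a compact singular value decomposition, and let $u_i,v_j\in\mathbb R^r$ be the rows of $U,V$. Put $\T=\{AV^*+UB^*\}$, where $A$ and $B$ are arbitrary. Then $E\in\T^\perp$ if and only if $EV=0$ and $U^*E=0$. The orthogonal projections are $\PT$ and $\PTp$.

We write $\Omega\sim Ber(p)$ if each entry is observed independently with probability $p$. A union of independent Bernoulli samples is a Bernoulli sample whose rate is at most the sum of the rates. If $M$ solves \eqref{cvx} or \eqref{sc}, it still does so when $\Omega$ is enlarged.

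Throughout, $r$ and $\alpha\in(0,1)$ are fixed and $n$ is sufficiently large in terms of them. Unless stated otherwise, the positive constants $c,C$ and the terms $o(1)$ depend only on $r$ and $\alpha$. Constants may change from line to line.

\subsection{Existing results}

The upper bound uses only the following assumption.

\begin{assumption}\label{ass}
The matrix $M$ has rank $r$. For some $p\le n^{-\alpha}$ and $\Omega\sim Ber(p)$, it is a solution of \eqref{cvx}, not necessarily the only one, with probability at least $2/3$.
\end{assumption}

We use the first-order optimality condition in both directions; see \cite[Theorem 3]{ZCCZ} and its proof.

\begin{theorem}\label{kkt}
The matrix $M$ is the unique solution of \eqref{sc} if and only if some $Y$ supported on $\Omega$ satisfies
\begin{equation}\label{opt}
\PT Y=UV^*+\tfrac1\tau M,\qquad \|\PTp Y\|\le1 .
\end{equation}
It is a solution of \eqref{cvx} if and only if the same holds without the term $\frac1\tau M$.
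\end{theorem}

In the second case we call $Y$ a \emph{certificate}. A certificate satisfies $YV=U$, $Y^*U=V$ and $\|Y\|=1$. We also need two concentration inequalities.

\begin{theorem}[{\cite[Theorem 1.6]{Tropp}, \cite[Corollary 3.12 and Remark 3.13]{BvH}}]\label{conc}
With an absolute constant $C$, each of the following bounds holds with probability at least $1-n^{-5}$.

(a) Let $S_k$ be independent centered random matrices with at most $n^2$ rows and columns. If $\|S_k\|\le R$, and both $\|\sum\mathbb ES_kS_k^*\|$ and $\|\sum\mathbb ES_k^*S_k\|$ are at most $\sigma^2$, then $\|\sum S_k\|\le C(\sigma\sqrt{\log n}+R\log n)$.

(b) Let $N$ have at most $n$ rows and columns and independent centered entries bounded by $R$. If the variances in each row and in each column sum to at most $\sigma^2$, then $\|N\|\le C(\sigma+R\sqrt{\log n})$.
\end{theorem}

Finally we recall the supply--demand theorem \cite{Gale}. Let $a,b$ be nonnegative vectors with the same sum $s$. A nonnegative matrix supported on $\Omega$ with row sums $a$ and column sums $b$ exists if and only if $\sum_{I}a_i+\sum_Jb_j\le s$ whenever $I\times J$ misses $\Omega$.

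\section{Main results}

We begin with the example, then prove the upper bound, and finally turn to rules for $\tau$ that can be computed from the data.

\subsection{The lower bound}

The convex model depends on $M$ only through $UV^*$, while \eqref{opt} also involves $M$ itself. In the example, $UV^*$ is block diagonal, and $M$ has an off-diagonal block that is concentrated on few rows and columns.

\begin{theorem}\label{lower}
Let $p=n^{-\alpha}$ and $1\le\theta\le n^{(1-\alpha)/5}$. There is an $n\times n$ matrix $M$ of rank two, with singular values $3$ and $1$, for which each of the following holds with probability $1-o(1)$.

(a) If $\Omega\sim Ber(p)$, then $M$ is the unique solution of \eqref{cvx}, and also of \eqref{sc} for all sufficiently large $\tau$.

(b) If $\Omega\sim Ber(q)$ with $q\le cp\log n/\log(\theta\log n)$, then $M$ does not solve \eqref{sc} for any $0<\tau\le\theta\|M\|$.
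\end{theorem}

\begin{proof}
We may assume $n=2h$; for odd $n$, append a zero row and a zero column. Set
$$\eps=(\theta\log n)^{-2},\qquad m=\lceil p^{-1}\log(4/\eps)\rceil .$$
The bound on $\theta$ gives $\eps^2h/m\ge n^{c}$. Define positive unit vectors $f,g\in\mathbb R^h$ by $f_i^2=1/h$, by $g_j^2=(1-\eps)/m$ for $j\le m$, and by $g_j^2=\eps/(h-m)$ for $j>m$. Let
$$
M=\begin{pmatrix}2fg^*&ff^*\\ gg^*&2gf^*\end{pmatrix}
=U_0\begin{pmatrix}2&1\\1&2\end{pmatrix}V_0^*,\qquad
U_0=\begin{pmatrix}f&0\\0&g\end{pmatrix},\quad
V_0=\begin{pmatrix}g&0\\0&f\end{pmatrix}.
$$
The middle factor is positive definite, so $UV^*=U_0V_0^*=\mathrm{diag}(fg^*,gf^*)$.

(a) View the observed entries of an $h\times h$ block as a bipartite graph. The number of neighbors of a given set of $j\le m$ rows, or columns, is binomial. By concavity, its mean is $h(1-(1-p)^j)\ge(1-\eps/4)hj/m$. By Chernoff's bound, it is below $(1-\eps/2)hj/m$ with probability at most $\exp(-\eps^2hj/(64m))$. There are at most $n^j$ such sets in each block. So with probability $1-o(1)$, in all four blocks,
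\begin{equation}\label{expand}
\text{any $j\le m$ rows, or columns, have at least $(1-\eps/2)hj/m$ neighbors.}
\end{equation}
We claim that if $I,J$ are nonempty and $I\times J$ contains no observed entry of a block, then
\begin{equation}\label{hall}
\sum_{i\in I}f_i^2+\sum_{j\in J}g_j^2<1 .
\end{equation}
If $|J|\le m$, the two sums are at most $1-(1-\eps/2)|J|/m$ and $(1-\eps)|J|/m$. If $m<|J|\le h/2$, the first is at most $\eps/2$ and the second is less than $1-\eps/2$. If $|J|>h/2$, then \eqref{expand} forces $|I|<m$ and $h-|J|\ge h|I|/(2m)$. Hence $\sum_{j\notin J}g_j^2\ge\eps|I|/(2m)>|I|/h$. This proves \eqref{hall}.

The graph of each block is connected. Indeed, it has no isolated vertex, and if $(I,J)$ were a proper component, adding \eqref{hall} for $I\times J^c$ and $I^c\times J$ would give $2<2$.

Put a small positive mass on each observed entry of the upper left block. Since \eqref{hall} is strict, the supply--demand theorem applies to what remains of the marginals $(f_i^2)$ and $(g_j^2)$. We get a nonnegative matrix $\Phi$ with these marginals that is positive exactly on the observed entries. The matrix $Y_1=(\Phi_{ij}/(f_ig_j))$ satisfies $Y_1g=f$ and $Y_1^*f=g$. Since $Y_1^*Y_1$ is nonnegative and irreducible, the Perron--Frobenius theorem shows that $1$ is the largest singular value of $Y_1$ and is simple. The transposed argument gives $Y_2$ for the lower right block. Thus $Y=\mathrm{diag}(Y_1,Y_2)$ is a certificate with $\|\PTp Y\|<1$.

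In each block, a matrix $H\in\T$ has the form $xb^*+ay^*$ with $a,b\in\{f,g\}$. If $\PO H=0$, then $x_i/a_i=-y_j/b_j$ along each edge, and connectedness gives $H=0$. So $\PO$ is injective on $\T$. For $H\ne0$ with $\PO H=0$, it follows that
$$\|M+H\|_*-\|M\|_*\ge\langle UV^*,H\rangle+\|\PTp H\|_*\ge(1-\|\PTp Y\|)\|\PTp H\|_*>0 .$$
Injectivity also gives some $Y'$ supported on $\Omega$ with $\PT Y'=M$. Then $Y+Y'/\tau$ satisfies \eqref{opt} for large $\tau$.

(b) It suffices to treat $q=(\log m)/(2m)$, which is at least $cp\log n/\log(\theta\log n)$ because $m\ge n^\alpha$. Each of the rows $h+1,\dots,h+m$ independently misses the first $m$ columns with probability $(1-q)^m\ge m^{-2/3}$. Also $qh\ge n^c$. So with probability $1-o(1)$, some row $h+i$ with $i\le m$ has no observed entry in the first $m$ columns and at most $2qh$ in the first $h$ columns.

Suppose that $Y$ satisfies \eqref{opt}, and let $y$ be this row of $Y$. The identity $YV_0=(UV^*+M/\tau)V_0$ gives $\sum_{j\le h}y_jg_j=g_i/\tau$. Hence $|y|\ge g_i/(\tau\sqrt{3\eps q})$ by the Cauchy--Schwarz inequality. On the other hand, $\|Y-M/\tau\|\le1$, so $|y|\le1+3g_i/\tau$. Therefore
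$$\tau\ge g_i\big((3\eps q)^{-1/2}-3\big)\ge\frac{g_i}{2\sqrt{\eps q}}\ge\frac\theta2\sqrt{\log n}>\theta\|M\| .\qedhere$$
\end{proof}

\subsection{The upper bound}

Assumption \ref{ass} is in force throughout this subsection. The argument has a parameter $\beta$, and we set
\begin{equation}\label{par}
(\log n)^{1/10}\le\beta\le p^{-1/2},\qquad \ell=\frac{6rp}{\log\beta},\qquad q_0=C_0\,\ell\log n ,
\end{equation}
where $C_0$ is a large absolute constant. Lemmas \ref{nec}--\ref{solve} show that the linear equation in \eqref{opt} can be solved at rate $O(q_0)$, with a loss in norm that is polynomial in $\beta$. Lemmas \ref{flat} and \ref{margin} produce a certificate with enough slack to absorb this loss.

We first extract two consequences of the success of \eqref{cvx}.

\begin{lemma}\label{nec}
(a) All $|u_i|^2$ and $|v_j|^2$ are at most $3p/2$. In particular $p\ge 2/(3n)$.

(b) If $J$ is a set of columns with $\eta:=(1-p)^{|J|}\ge\sqrt p$, then $\sum_{j\notin J}v_jv_j^*\succeq\frac\eta2I$. The same holds for the rows and the vectors $u_i$.
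\end{lemma}

\begin{proof}
If there is a certificate $Y$, then $|u_i|^2=\sum_jY_{ij}\langle u_i,v_j\rangle$, so $|u_i|^4\le\sum_{j:(i,j)\in\Omega}\langle u_i,v_j\rangle^2$. The right side has mean $p|u_i|^2$. Markov's inequality gives (a).

For (b), fix a unit vector $\xi$, and let $I$ be the set of rows with no observed entry in $J$. The sum $\sum_{i\in I}\langle u_i,\xi\rangle^2$ has mean $\eta$ and variance at most $3p\eta/2$. It is below $\eta/2$ with probability at most $6\sqrt p<2/3$. So for some $\Omega$ it is at least $\eta/2$ and a certificate $Y$ exists. Now $U\xi=YV\xi$, and $Y$ is a contraction that vanishes on $I\times J$. Hence $\sum_{j\notin J}\langle v_j,\xi\rangle^2\ge\eta/2$.
\end{proof}

Next we rescale rows and columns to gain a factor $\log\beta$ over part (a). The rescaling is a regularized form of the coherence-reducing reweighting of Cohen et al.\ \cite{Cohen}. Part (b) keeps it well conditioned.

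\begin{lemma}\label{scale}
There are diagonal matrices $\beta^{-1}I\preceq D_1,D_2\preceq I$ such that the column spaces of $D_1U$ and $D_2V$ have orthonormal bases $\tilde U,\tilde V$ whose rows satisfy $|\tilde u_i|^2,|\tilde v_j|^2\le\ell$.
\end{lemma}

\begin{proof}
Let $G_w=\sum_jw_jv_jv_j^*$. The function $\log\det(G_w+\beta^{-1}I)-\frac\ell3\sum_j\log w_j$ attains its minimum on $(0,1]^{n_2}$. At a minimizer, the numbers $\lambda_j=w_jv_j^*(G_w+\beta^{-1}I)^{-1}v_j$ are at most $\ell/3$, with equality on $J=\{j:w_j<1\}$.

Since $\sum_j\lambda_j\le r$, we have $|J|\le(\log\beta)/(2p)$, and so $(1-p)^{|J|}\ge1/\beta$. Lemma \ref{nec}(b) gives $G_w\succeq I/(2\beta)$, so that $G_w+\beta^{-1}I\preceq3G_w$. Put $D_2=\mathrm{diag}(\sqrt{w_j})$ and $\tilde V=D_2VG_w^{-1/2}$. Then $|\tilde v_j|^2\le3\lambda_j\le\ell$. For $j\in J$ we have $\ell/3=\lambda_j\le\frac32w_j\beta p$, whence $w_j\ge\beta^{-2}$. The rows are treated in the same way.
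\end{proof}

The next lemma moves a matrix with small entries onto a random sample without changing its component in $\T$. The construction is one golfing step \cite{Gross}, followed by a least squares correction \cite{CR} on an independent sample.

\begin{lemma}\label{solve}
Fix $F$ with $\|F\|_\infty\le\beta^2\ell$ and $\|F\|_{\infty,2}\le\beta^2\sqrt\ell$. Fix contractions $X_1\in\mathbb R^{n_1\times k}$ and $X_2\in\mathbb R^{n_2\times k}$, $k\le n$, with rows $x_i$ and $y_j$. Let $0<\eps\le1$ be such that
\begin{equation}\label{light}
|x_i|,|y_j|\le\eps\quad\text{and}\quad|\tilde u_i|,|\tilde v_j|\le\eps\sqrt\ell\qquad\text{whenever }F_{ij}\ne0 .
\end{equation}
(The value $\eps=1$ is always allowed.) Let $\Omega',\Omega''\sim Ber(q_0)$ be independent. With probability $1-o(1)$ there is $E\in\T^\perp$ such that $F+E$ is supported on $\Omega'\cup\Omega''$ and
$$\|E\|\le\frac{C\beta^4}{\sqrt{\log n}},\qquad\|X_1^*EX_2\|\le C\beta^4\min\{\eps,k\sqrt\ell\}.$$
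\end{lemma}

\begin{proof}
Replace $U,V,F,X_1,X_2$ by $\tilde U$, $\tilde V$, $\beta^{-4}D_1^{-1}FD_2^{-1}$, $D_1X_1$, $D_2X_2$. A solution $\tilde E$ for the new data gives the solution $E=\beta^4D_1\tilde ED_2$ for the old. So we drop the tildes, assume $\|F\|_\infty\le\ell$ and $\|F\|_{\infty,2}\le\sqrt\ell$, and prove the bounds without the factor $\beta^4$. Theorem \ref{conc} is applied $O(n)$ times below, so its exceptional events have total probability $o(1)$.

\emph{Construction.} Let $N=q_0^{-1}\mathcal P_{\Omega'}F-F$ and $\cR=q_0^{-1}\mathcal P_{\Omega''}$. Since $\|\PT(e_ie_j^*)\|_F^2\le2\ell$, Theorem \ref{conc}(a) with $R=\sigma^2=2\ell/q_0$ gives
\begin{equation}\label{iso}
\|\PT\cR\PT-\PT\|\le1/2 .
\end{equation}
Define $Z=(\PT\cR\PT)^{-1}\PT N\in\T$ and $E=N-\cR Z$. Then $\PT E=0$, and $F+E$ has the required support.

\emph{Three estimates.} Theorem \ref{conc}(b) gives $\|N\|\le C/\sqrt{\log n}$. It also shows that if $\xi\ge0$ is a vector independent of $\Omega''$, with $\xi_i\le C\sqrt\ell$ and $|\xi|\le C$, then
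\begin{equation}\label{env}
\big\|\cR\big((\xi_i|v_j|)_{ij}\big)\big\|\le\sqrt r\,|\xi|+C/\sqrt{\log n}.
\end{equation}
Next, any $Z'\in\T$ equals $AV^*+UB^*$ with $A=Z'V$ and $B=(I-VV^*)Z'^*U$, and $\|A\|_F^2+\|B\|_F^2=\|Z'\|_F^2$. If $a_i,b_j$ are the rows of $A,B$, then $|Z'_{ij}|\le\eps\sqrt\ell(|a_i|+|b_j|)$ on the support of $F$. Thus, for fixed $Z'$ of unit Frobenius norm, $\langle N,Z'\rangle$ is a sum of independent centered terms bounded by $2\eps\ell^{3/2}/q_0$, with total variance at most $2\eps^2\ell^2/q_0$. By Theorem \ref{conc}(a), for each $Z'\in\T$ independent of $\Omega'$,
\begin{equation}\label{lin}
|\langle N,Z'\rangle|\le C\eps\sqrt\ell\,\|Z'\|_F .
\end{equation}

\emph{The norm of $E$.} Decompose $Z=AV^*+UB^*$ as above. Let $z_i$ be the rows of $NV$, and let $J_i$ be the set of columns observed in row $i$ of $\Omega''$. Row $i$ of the equation $(\cR Z)V=NV$ reads
$$G_ia_i=z_i-H_iu_i,\qquad G_i=q_0^{-1}\sum_{j\in J_i}v_jv_j^*,\quad H_i=q_0^{-1}\sum_{j\in J_i}v_jb_j^* .$$
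Testing \eqref{iso} on matrices $e_i(V\xi)^*$ gives $\frac12I\preceq G_i\preceq\frac32I$. Hence, given $\Omega''$, each entry of $H_i$ is a linear functional of $\PT N$ of norm at most $C/\sqrt{q_0}$. By \eqref{lin}, $\|H_i\|\le C\eps/\sqrt{\log n}$. The same reasoning applies to the columns. Therefore $\cR Z=E_1+E_2+E_3$, where
$$(E_1)_{ij}=q_0^{-1}1_{j\in J_i}\langle G_i^{-1}z_i,v_j\rangle,\qquad|(E_3)_{ij}|\le\frac{C\eps}{\sqrt{\log n}}\,q_0^{-1}1_{j\in J_i}|u_i||v_j| ,$$
and $E_2$ is the analogue of $E_1$ with rows and columns exchanged.

The spectral norm of a matrix is at most that of any entrywise bound for its absolute values. So \eqref{env} with $\xi_i=|u_i|$ gives $\|E_3\|\le C\eps/\sqrt{\log n}$. By \eqref{lin}, $|z_i|\le C\sqrt\ell$, and also $\sum_i|z_i|^2\le r\|N\|^2\le C/\log n$. So \eqref{env} with $\xi_i=|z_i|$ gives $\|E_1\|\le C/\sqrt{\log n}$. The same bound holds for $E_2$, and hence for $E$.

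\emph{The bound by $\eps$.} Apply Theorem \ref{conc}(a) to $X_1^*NX_2=\sum N_{ij}x_iy_j^*$, with $R=\sigma^2=\eps^2\ell/q_0$. It gives $\|X_1^*NX_2\|\le C\eps$.

Let $R_i$ be the matrix $q_0^{-1}VG_i^{-1}$ with the rows outside $J_i$ set to zero. Then $\|R_i\|^2\le2/q_0$ and
$$X_1^*E_1=\sum_{i,j}N_{ij}\,x_i(R_iv_j)^* .$$
Given $\Omega''$, the terms are independent, centered and bounded by $C\eps/\log n$. Put $\zeta_i^2=q_0^{-1}\sum_jF_{ij}^2|v_j|^2$, so that $\zeta_i^2\le\eps^2\ell^2/q_0$ and $\sum_i\zeta_i^2\le r\ell/q_0$. The two variance matrices are bounded by
$$\frac2{q_0}\sum_i\zeta_i^2x_ix_i^*\qquad\text{and}\qquad\eps^2\sum_i\zeta_i^2R_iR_i^* .$$
The first has norm at most $C\eps^2/\log n$. So does the second, by the inequality $|R_i^*w|\le2q_0^{-1}\sum_{j\in J_i}|v_j||w_j|$ and by \eqref{env} with $\xi=\zeta$. Thus $\|X_1^*E_1\|\le C\eps$, and in the same way $\|E_2X_2\|\le C\eps$. With the bound on $E_3$, this gives $\|X_1^*EX_2\|\le C\eps$.

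\emph{The bound by $k\sqrt\ell$.} For columns $x$ of $X_1$ and $y$ of $X_2$,
$$x^*Ey=\big\langle N,\ xy^*-(\PT\cR\PT)^{-1}\PT\cR(xy^*)\big\rangle .$$
The entries of $N$ have variance at most $\ell^2/q_0$, and $\mathbb E\|\PT\cR(xy^*)\|_F^2\le1+2\ell/q_0$. Restricted to the event \eqref{iso}, the expectation of $\|X_1^*EX_2\|_F^2$ is therefore at most $Ck^2\ell/\log n$. Markov's inequality completes the proof.
\end{proof}

Assumption \ref{ass} allows certificates with $\|\PTp Y\|=1$, which leave no room for the term $M/\tau$. To create room, we first show that an average of a few certificates is close to a matrix with short rows. The proof describes a matrix by corrections at decreasing scales, all charged to a single potential. This scheme is used for orthonormal systems by Burstein, Iosevich and Krause \cite{BIK}. The log-determinant potential comes from online learning \cite{Chr}.

\begin{lemma}\label{flat}
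Let $\rho=\log n/\log\beta$. With probability at least $0.95$, a sample of rate $C\rho p$ supports a certificate $\bar Y$ with the following property. Each of $\bar Y$ and $\bar Y^*$ is within spectral distance $1/4$ of a matrix whose rows have norm at most $C\sqrt{\beta p}$.
\end{lemma}

\begin{proof}
Note that $\rho\ge1$. Let $\Omega_1,\dots,\Omega_K\sim Ber(p)$ be independent, with $K\le n$, and let $\omega_{ij}$ be the number of them that contain $(i,j)$. Regard the rows and columns as $n_1+n_2$ distinct vertices. For a nonempty vertex set $S$, let $\mathcal E_S$ consist of the positive semidefinite matrices indexed by $S$ with unit diagonal. We first show that with probability at least $1-1/n$, for all $S$ and all $G\in\mathcal E_S$,
\begin{equation}\label{gram}
\sum\omega_{ij}G_{ij}^2\le C_1\rho|S|+C_1\beta Kp\sum G_{ij}^2 .
\end{equation}
Here $C_1$ is an absolute constant, and $(i,j)$ ranges over the row--column pairs in $S$.

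\emph{A potential.} By Hadamard's inequality, $\phi(X)=\log\det(I+X)$ lies in $[0,|S|]$ on $\mathcal E_S$. With $B=I+X$, its second derivative in a symmetric direction $D$ is $-\|B^{-1/2}DB^{-1/2}\|_F^2$. This is at most $-\frac14\|D\|_\infty^2$, because $B_{ii}=2$. So if $X$ maximizes $\phi$ on a convex subset that contains $X'$, then
\begin{equation}\label{drop}
\phi(X')\le\phi(X)-\tfrac18\|X-X'\|_\infty^2 .
\end{equation}

\emph{A union bound.} A \emph{test} is a constraint $|X_{ij}-t|\le1/(4n)$, where $t\in[-1,1]$ is a multiple of $1/(2n)$. Let $\delta_s=2^{-s}$ for $0\le s\le\log_2n$. A set $S$ and a feasible list of tests determine the maximizer $X$ of $\phi$ on $\mathcal E_S$ subject to the tests. Together with $s$, they determine the set $\Lambda=\{(i,j):|X_{ij}|\ge2\delta_s\}$. Call $|S|$ plus the number of tests the \emph{length} of this description. There are at most $n^{5d}$ descriptions of length $d$. The exponential moment bound $\mathbb E\beta^{\sum_\Lambda\omega_{ij}}\le e^{\beta Kp|\Lambda|}$ shows that
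\begin{equation}\label{count}
\sum_{(i,j)\in\Lambda}\omega_{ij}\le\beta Kp|\Lambda|+7\rho d
\end{equation}
fails with probability at most $n^{-7d}$. So with probability at least $1-1/n$ it holds for all descriptions.

\emph{Describing $G$.} Start with the empty list and take $s=0,1,\dots$ in turn. As long as the current maximizer has $|X_{ij}-G_{ij}|>\delta_s$ for some pair, append a test at $(i,j)$ that $G$ satisfies. That entry of the maximizer then moves by at least $\delta_s/2$, so by \eqref{drop} the maximum falls by at least $\delta_s^2/32$. If $t_s$ tests are added at stage $s$, then $\sum t_s\delta_s^2\le32|S|$. The lengths $d_s$ at the ends of the stages therefore satisfy $\sum d_s\delta_s^2\le45|S|$. The corresponding sets satisfy
$$\{|G_{ij}|\ge3\delta_s\}\subset\Lambda_s\subset\{|G_{ij}|\ge\delta_s\},$$
so $\sum\delta_s^2|\Lambda_s|\le\frac43\sum G_{ij}^2$. The entries with $|G_{ij}|<6/n$ contribute at most $36|S|$ to the left side of \eqref{gram}. Every other entry has $3\delta_s\le|G_{ij}|<6\delta_s$ for some $s$. Multiplying \eqref{count} for $\Lambda_s$ by $36\delta_s^2$ and summing proves \eqref{gram}.

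\emph{Vectors of any length.} Given vectors $a_i,b_j$, put $w_{ij}=\langle a_i,b_j\rangle^2/\max\{|a_i|^2,|b_j|^2\}$, with $0/0=0$, and $\sigma=\sum|a_i|^2+\sum|b_j|^2$. Apply \eqref{gram} to the normalized vectors whose squared length exceeds $t$, and integrate over $t>0$. The result is
\begin{equation}\label{gram2}
\sum\omega_{ij}w_{ij}\le C_1\rho\sigma+C_1\beta Kp\sum w_{ij}.
\end{equation}

\emph{Averaging.} Take $K=\lceil256C_1\rho\rceil$ and $\nu=(256C_1\beta p)^{1/2}$, where $C_1\ge1$. By Chebyshev's inequality, at least $K/2$ of the samples $\Omega_k$ support a certificate $Y_k$, except with probability $9/K<0.04$. Their average $\bar Y$ is a certificate.

Let $H$ be any matrix, with rows $h_i$. Its singular value decomposition gives $H_{ij}=\langle a_i,b_j\rangle$ with $\sum|a_i|^2=\sum|b_j|^2=\|H\|_*$. Append the coordinate $\sqrt{\nu|h_i|}$ to $a_i$ and the coordinate $0$ to $b_j$. Then $\sigma=2\|H\|_*+\nu\sum|h_i|$, and $\sum w_{ij}\le\sum|h_i|/\nu\le\sigma/\nu^2$. Since $\|Y_k\|_{\infty,2}\le1$, the Cauchy--Schwarz inequality gives $\langle Y_k,H\rangle^2\le\sigma\sum_{\Omega_k}w_{ij}$. Averaging and using \eqref{gram2}, we get $\langle\bar Y,H\rangle^2\le\sigma^2/64$, that is,
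$$\langle\bar Y,H\rangle\le\tfrac14\|H\|_*+\tfrac\nu8\sum_i|h_i| .$$
The right side is the support function of the sum of two compact convex sets: the spectral ball of radius $1/4$, and the matrices with rows of norm at most $\nu/8$. So $\bar Y$ lies in this sum. The same argument applies to $\bar Y^*$.
\end{proof}

We now lower the large singular values of $\PTp\bar Y$. This takes a bounded number of stages, which are combined with rapidly decreasing weights as in error bounds for linear matrix inequalities \cite{Sturm}.

\begin{lemma}\label{margin}
There are constants $c_2>0$ and $C_2\ge1$ with the following property. If $\log n\le\beta\le p^{-c_2}$, then with probability at least $0.95-o(1)$ a sample of rate $Cp\log n/\log\beta$ supports a certificate $Y$ with $\|\PTp Y\|\le1-\beta^{-C_2}$.
\end{lemma}

\begin{proof}
Condition on $\bar Y$ from Lemma \ref{flat}, and draw $\Omega',\Omega''$ independently of it. Let $W=\PTp\bar Y$. We may assume $\|W\|\ge1/2$. Let the diagonal matrix $\Gamma$ hold the $k_0$ singular values of $W$ that are at least $1/2$, and let $P,Q$ hold their left and right singular vectors.

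We have $P=\bar YQ\Gamma^{-1}$. By Lemma \ref{flat}, $P$ is within distance $1/2$ of a matrix $P_1$ with rows of norm at most $C\sqrt{\beta p}$. The matrix $P'=(I-UU^*)P_1(P^*P_1)^{-1}$ satisfies
$$P^*P'=I,\qquad U^*P'=0,\qquad\|P'\|\le3 ,$$
and by Lemma \ref{nec}(a) its rows also have norm at most $C\sqrt{\beta p}$. Define $Q'$ from $Q$ and $V$ in the same way.

Put $\eps=p^{1/20}$, $L=\beta^5$ and $s=\lceil2/\alpha\rceil$, and assume $c_2\le1/50$. We construct subspaces $\mathbb R^{k_0}=K_0\supset\dots\supset K_s\supset K_{s+1}=\{0\}$ and matrices $\Delta_0,\dots,\Delta_s\in\T^\perp$, supported on the union of the samples, such that
\begin{equation}\label{stage}
\|\Delta_t\|\le L,\qquad z^*P^*\Delta_tQz\ge|\Pi_tz|^2-L\eps|z|^2\quad(z\in K_t).
\end{equation}
Here $\Pi_t$ is the orthogonal projection onto $K_t\cap K_{t+1}^\perp$. Let $k_t=\dim K_t$, and let the columns of $O_t$ be an orthonormal basis of $K_t$. The subspaces will depend only on $\bar Y$.

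\emph{Stage $t<s$.} Discard row $i$ if row $i$ of $PO_t$ has norm above $\eps$, or if $|\tilde u_i|>\eps\sqrt\ell$. Discard columns likewise, using $QO_t$ and $\tilde v_j$. At most $2(k_t+r/\ell)/\eps^2$ rows and columns are discarded. Write $P'=P_a+P_d$ and $Q'=Q_a+Q_d$, where $P_d,Q_d$ are the parts with discarded indices. Then
$$\|P_d\|_F^2+\|Q_d\|_F^2\le C\beta p(k_t+r/\ell)/\eps^2 .$$
Count the eigenvalues above $\eps^2$ of the form $|P_dz|^2+|Q_dz|^2$ on $K_t$. This shows that $K_t$ has a subspace of codimension at most $C\beta p(k_t+r/\ell)/\eps^4+2r$ on which
$$|P_dz|\le\eps|z|,\qquad|Q_dz|\le\eps|z|,\qquad U^*P_az=0,\qquad V^*Q_az=0 .$$
Let $K_{t+1}$ be its orthogonal complement in $K_t$. By the choice of $\eps$ and $\ell$,
\begin{equation}\label{dim}
k_{t+1}\le p^{1/2}k_t+p^{-1/4}.
\end{equation}

The matrix $F=P_a\Pi_tQ_a^*$ lies in $\T^\perp$ and satisfies
$$\|F\|\le9,\qquad\|F\|_\infty\le C\beta p,\qquad\|F\|_{\infty,2}\le C\sqrt{\beta p},\qquad\|P^*FQ-\Pi_t\|\le3\eps .$$
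It vanishes on the discarded rows and columns, so \eqref{light} holds with $X_1=PO_t$ and $X_2=QO_t$. With $E$ from Lemma \ref{solve}, the matrix $\Delta_t=F+E$ satisfies \eqref{stage}.

\emph{Stage $s$.} By \eqref{dim}, $k_s\le np^{s/2}+2p^{-1/4}\le3p^{-1/4}$, so $k_s\sqrt\ell\le\eps$. By Lemma \ref{nec}(a), we may apply Lemma \ref{solve} to $F=UV^*$, $X_1=PO_s$ and $X_2=QO_s$. Its bound in terms of $k\sqrt\ell$ gives $\|X_1^*EX_2\|\le C\beta^4\eps$. Put
$$\Delta_s=2\big(\bar Y-(UV^*+E)\big)=2(W-E).$$
Since $2P^*WQ=2\Gamma\succeq I$, this matrix satisfies \eqref{stage}.

\emph{Combining the stages.} Define $w_s=1$ and $w_t=8sL^2\sum_{j>t}w_j^2$ for $t<s$. Put $\Delta=\sum w_t\Delta_t$ and $B=L\sum w_t$. Then $\|\Delta\|\le B\le\beta^C$, and $B\eps\le1/8$ if $c_2$ is small enough.

Let $z$ be a unit vector, and let $m_t=\sum_{j<t}|\Pi_jz|^2$ be its squared distance from $K_t$. Applying \eqref{stage} to the projection of $z$ on $K_t$ gives
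$$z^*P^*\Delta_tQz\ge|\Pi_tz|^2-L\eps-2L\sqrt{m_t}.$$
Now $m_0=0$, and $2Lw_t\sqrt{m_t}\le\frac1{4s}+4sL^2w_t^2m_t$ for $1\le t\le s$. Summing with the weights $w_t\ge1$, we obtain
\begin{equation}\label{pos}
z^*P^*\Delta Qz\ge\tfrac12\sum_tw_t|\Pi_tz|^2-\tfrac14-B\eps\ge\tfrac18 .
\end{equation}

For a matrix $X$, let $\hat X=\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$, whose largest eigenvalue is $\|X\|$. The spectral subspace of $\hat W$ for the eigenvalues that are at least $1/2$ consists of the vectors $(Pz,Qz)/\sqrt2$. Let $x$ be a unit vector at distance $d$ from this subspace. Then $x^*\hat Wx\le1-d^2/2$, and \eqref{pos} gives $x^*\hat\Delta x\ge\frac18-3Bd$. Hence, with $\eta=1/(72B^2)$,
$$\|W-\eta\Delta\|\le\max_d\Big(1-\frac\eta8+3\eta Bd-\frac{d^2}2\Big)\le1-\frac\eta{16}.$$
So $Y=\bar Y-\eta\Delta$ is the required certificate.
\end{proof}

We can now prove the upper bound.

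\begin{theorem}\label{upper}
Under Assumption \ref{ass}, let $\theta\ge1$ and $\Omega\sim Ber(q)$ with
\begin{equation}\label{rate}
q\ge Cp\Big(1+\frac{\log n}{\log(\theta\log n)}\Big).
\end{equation}
Then, with probability at least $0.9$, the matrix $M$ is the unique solution of \eqref{sc} for every $\tau\ge\theta\|M\|$.
\end{theorem}

\begin{proof}
By Lemma \ref{nec}(a), Lemma \ref{solve} applies to both $UV^*$ and $M/\|M\|$. Call the resulting matrices $E$ and $E'$, and let $C_3=C_2+4$.

Suppose that $\theta\le(\log n)^{C_3}$, and take $\beta=(\log n)^{1/10}$. Then $\|E\|,\|E'\|\le1/2$. So $UV^*+E+(M+\|M\|E')/\tau$ satisfies \eqref{opt} for every $\tau\ge\|M\|$. The rate used is $2q_0\le Cp\log n/\log\log n$, which \eqref{rate} allows.

Otherwise take $\beta=\min\{\theta^{1/C_3},p^{-c_2}\}\ge\log n$, and let $Y$ come from Lemma \ref{margin}. Since $\|E'\|\le\beta^4$, the matrix $Y+(M+\|M\|E')/\tau$ satisfies \eqref{opt} for every $\tau\ge\beta^{C_3}\|M\|$. The rate used is $Cp\log n/\log\beta$. This is again allowed by \eqref{rate}, because $\log(1/p)\ge\alpha\log n$ and $\log(\theta\log n)\le2\log\theta$.
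\end{proof}

Taking the union of $j$ independent samples reduces the failure probability to $10^{-j}$.

\subsection{Choosing the parameter}

Let $p_\infty(M)$ be the least rate at which $M$ solves \eqref{cvx} with probability at least $2/3$. Let $p_\theta(M)$ be the least rate at which, with probability at least $2/3$, it solves \eqref{sc} for every $\tau\ge\theta\|M\|$.

\begin{corollary}
Fix $r\ge2$ and $0<\alpha<1$. Consider the nonzero $n\times n$ matrices of rank at most $r$ with $p_\infty(M)\le n^{-\alpha}$. For all $\theta\ge1$,
$$c\Big(1+\frac{\log n}{\log(\theta\log n)}\Big)\le\sup_M\frac{p_\theta(M)}{p_\infty(M)}\le C\Big(1+\frac{\log n}{\log(\theta\log n)}\Big).$$
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{upper}. Letting $\tau\to\infty$ shows that $p_\theta\ge p_\infty$. This gives the lower bound for $\theta>n^{(1-\alpha)/5}$, and together with Theorem \ref{lower} it gives the remaining range.
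\end{proof}

The norm $\|M\|$ is not known in advance. We therefore consider the computable rules
$$\tau_\gamma=4q^{-\gamma}\|\PO M\|_F,\qquad\Omega\sim Ber(q),$$
of which \eqref{rule} is the case $\gamma=1$.

\begin{corollary}
(a) Fix $\gamma>1/2$. There is a constant $C=C(r,\alpha,\gamma)$ such that, under Assumption \ref{ass} and for large $n$, model \eqref{sc} with $\tau=\tau_\gamma$ recovers $M$ at rate $q=Cp$ with probability at least $0.8$.

(b) There is an $n\times n$ matrix of rank two that satisfies Assumption \ref{ass} with $p=n^{-\alpha}$, and for which \eqref{sc} with $\tau=\tau_{1/2}$ fails with probability $1-o(1)$ at each rate $q$ with $p\le q\le cp\log n/\log\log n$.
\end{corollary}

\begin{proof}
The variable $\|\PO M\|_F^2$ has mean $q\|M\|_F^2$. In (a), Lemma \ref{nec}(a) gives $\|M\|_\infty\le\frac32p\|M\|$. By Chebyshev's inequality, the variable is below half its mean with probability at most $9p^2/q=o(1)$. Outside this event, $\tau_\gamma\ge q^{1/2-\gamma}\|M\|\ge\theta\|M\|$ with $\theta=n^{\alpha(\gamma-1/2)/2}$, and Theorem \ref{upper} applies.

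For (b), use Theorem \ref{lower} with $\theta=\log n$. By Markov's inequality, $\tau_{1/2}\le\theta\|M\|$ with probability $1-o(1)$.
\end{proof}

\section{Conclusion}

For matrices of bounded rank that the nuclear norm recovers at a rate $p\le n^{-\alpha}$, we have found the worst-case cost in samples of the strongly convex model, up to constants and for every $\tau\ge\|M\|$. This cost stays bounded exactly when $\tau/\|M\|$ is at least a fixed power of $n$. The polynomial size of the parameter in \cite{ZCCZ} thus cannot be avoided in a guarantee for this whole class, although its exponent can be made arbitrarily small.

Our constants depend on the rank and on $\alpha$, and we have not tried to optimize them. We do not know whether the same trade-off holds uniformly in the rank. We have also not treated robust principal component analysis, where the same comparison between the convex and the strongly convex model can be asked for.

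\end{document}
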